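# Uniform central limit theorems for trigonometric series estimators over all Donsker classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the trigonometric series estimator with truncation point $H(n)\to\infty$, based on $n$ i.i.d. observations from a density $p_0$ on the unit circle. We show that the estimator, centered at its mean, satisfies the uniform central limit theorem over *every* Donsker class if and only if $p_0$ is a Muckenhoupt $A_2$ weight and all arcs of length $1/H(n)$ have probability at least $c/n$ for some $c>0$. For densities bounded away from zero and infinity, this means $H(n)=O(n)$. One may center at the true law exactly when, in addition, the chi-square bias is $O(1/n)$. For $A_2$ densities we also treat data-driven truncation points in the admissible range, and find the order of the norm of the Fourier partial sum operator acting on empirical processes.

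*Keywords and phrases:* trigonometric series estimator, Donsker class, Muckenhoupt weight, Lebesgue constant.

*AMS subject classifications:* Primary 60F17; secondary 62G07, 42A50.

## 1. Introduction

Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample from a law $\mathbb P$ with density $p_0$ on the unit circle. Keeping only the frequencies $|k|\le H$ of $\mathbb P_n$ gives the *trigonometric series estimator* $\mathbb P_{n,H}$. It satisfies the *uniform central limit theorem* (UCLT) over a class of functions $\mathcal F$ if $\sqrt n(\mathbb P_{n,H(n)}-\mathbb P)$ converges in law, uniformly over $\mathcal F$, to the $\mathbb P$-Brownian bridge. Motivated by the plug-in property of Bickel and Ritov [1], Nickl [12] proved this for Sobolev balls of order $s>1/2$.

Theorem 1 in [12] requires $H(n)$ to be large enough, and imposes no upper bound on it. This seems natural, since $\mathbb P_{n,H}$ approaches $\mathbb P_n$ in the sense of distributions as $H\to\infty$, and $\mathbb P_n$ satisfies the UCLT over all Donsker classes. It leads to the question studied here. *For which densities and truncation points can the series estimator replace the empirical measure over every Donsker class? In particular, can it have too many terms?*

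Theorem 1 below gives necessary and sufficient conditions, for all densities and all sequences $H(n)\to\infty$. If $p_0$ is bounded away from zero and infinity, the bias must be small enough and $H(n)$ must be $O(n)$. Thus the choice $H(n)\sim n$, which is the endpoint $t=0$ of Corollary 1 in [12], is the largest admissible order. This endpoint matters: if such a density is piecewise $C^1$ and has a jump, then $H(n)\asymp n$ is the only choice that works. Behind the threshold is a quantitative fact. For densities bounded away from zero and infinity, the Lebesgue constant $\log H$ of Fourier analysis is replaced, for empirical processes, by $1+\log_+(H/n)$.

Earlier work mostly gives sufficient conditions. Yukich [20] and van der Vaart [18] treat convolutions of $\mathbb P_n$ with approximate identities over translation invariant Donsker classes. Giné and Nickl [4, 5] obtain UCLTs for kernel and wavelet estimators over many classes. Radulović and Wegkamp [13, 14] give conditions under which smoothed empirical processes converge over classes that are only pregaussian; their paper [14] includes Fourier series estimators and is, with [12], the closest earlier work. See also Mendelson and Zinn [11] for a nonlinear modification of $\mathbb P_n$. We do not consider non-Donsker classes. We are not aware of an earlier characterization of the present kind, or of the threshold $H(n)=O(n)$ in this literature.

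The usual arguments do not reach this threshold. The Dirichlet kernels are unbounded in $L^1$, and a general Donsker class has neither smoothness nor translation invariance. Conditional comparison with the limiting Gaussian process also fails. For $H\asymp n$, the empirical $L^2$-norm on polynomials of degree $H$ is not dominated by the true one, because some arcs of length $1/n$ contain unboundedly many observations. We compare instead with a process generated by independent *exponential* variables. The linear growth in $q$ of the constant in M. Riesz's $L^q$-inequality is what is needed to apply Talagrand's theorem [16] on such processes. A Poissonization argument then leads back to the empirical process.

## 2. Notations and Definitions

We identify the circle with $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure $\lambda$, and write $|x|$ for the distance from $x\in\mathbb T$ to $0$. The circle itself counts as an arc. Put $e_k(x)=e^{2\pi ikx}$ and $Ff(k)=\int fe_{-k}\,d\lambda$, and similarly for measures. The partial sum operators are
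$$S_Hf=\sum_{|k|\le H}Ff(k)e_k=D_H*f,\qquad D_H(x)=\frac{\sin((2H+1)\pi x)}{\sin(\pi x)}.$$
'Polynomial' means trigonometric polynomial. For a polynomial $g$, let $\Pi_hg=\sum_{k\ge h}Fg(k)e_k$. Then $\Pi_hg=e_h\Pi_0(e_{-h}g)$ and $S_H=\Pi_{-H}-\Pi_{H+1}$.

Throughout, $X_1,X_2,\dots$ are i.i.d. with law $d\mathbb P=p_0\,d\lambda$, realized as coordinates of a product space. We write $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$, and $\|\cdot\|_{q,\mathbb P}$ for the norm of $L^q(\mathbb P)$. The space $\ell^\infty(\mathcal F)$ carries the supremum norm $\|\cdot\|_{\mathcal F}$, and $\rightsquigarrow_{\ell^\infty(\mathcal F)}$ denotes convergence in law as in [19], for processes with almost surely bounded paths. A *Donsker class* is a class $\mathcal F$ of real functions in $\mathcal L^2(\mathbb P)\cap\mathcal L^1(\lambda)$ such that $\nu_n\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G$, where $\mathbb G$ is a tight $\mathbb P$-Brownian bridge. [Lebesgue integrability is included so that the estimator is defined on $\mathcal F$.] A *universal* Donsker class is Donsker for every Borel law on $\mathbb T$.

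The estimator $\mathbb P_{n,H}$ has density $p_{n,H}=\sum_{|k|\le H}F\mathbb P_n(k)e_k$. Hence $\mathbb P_{n,H}f=\mathbb P_nS_Hf$, and
$$\sqrt n(\mathbb P_{n,H}-\mathbb P)f=\nu_n(S_Hf)+\sqrt n\,\mathbb P(S_Hf-f).\tag{1}$$
The first term is the centered process $\nu_nS_H=\sqrt n(\mathbb P_{n,H}-\mathbb E\mathbb P_{n,H})$.

Let $d\sigma=p_0^{-1}d\lambda$. We write $p_0\in A_2$ if
$$A:=\sup_{I\text{ arc}}\ \mathbb P(I)\,\sigma(I)/\lambda(I)^2<\infty .$$
In this case $\int|f|\,d\lambda\le A^{1/2}\|f\|_{2,\mathbb P}$ for all $f$, and
$$\chi(H):=\Big(\int (S_Hp_0-p_0)^2\,p_0^{-1}\,d\lambda\Big)^{1/2}$$
is finite. It is the norm of the functional $f\mapsto\mathbb P(S_Hf-f)$ on $L^2(\mathbb P)$. Finally, for $H\in\mathbb N$ let
$$\mu(H)=\min\{\mathbb P(I): I\text{ an arc of length }1/H\}.$$
This function is nonincreasing, $\mu(1)=1$, and $\mu(mH)\le\mu(H)/m$ for $m\in\mathbb N$.

## 3. Main Results

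### 3.1. The UCLT over All Donsker Classes

**Condition 1.** *We have $p_0\in A_2$ and $\liminf_n n\,\mu(H(n))>0$.*

**Theorem 1.** *Let $p_0$ be any density on $\mathbb T$, and let $H(n)\to\infty$ be positive integers.*

1. *The convergence $\sqrt n(\mathbb P_{n,H(n)}-\mathbb E\mathbb P_{n,H(n)})\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G$ holds for every Donsker class $\mathcal F$ if and only if Condition 1 holds.*

2. *The convergence*
$$\sqrt n(\mathbb P_{n,H(n)}-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G\tag{2}$$
*holds for every Donsker class $\mathcal F$ if and only if Condition 1 holds and $\chi(H(n))^2=O(1/n)$.*

*If Condition 1 fails, there is a countable Donsker class $\mathcal F$ such that no deterministic centering makes $\sqrt n\,\mathbb P_{n,H(n)}$ stochastically bounded in $\ell^\infty(\mathcal F)$.*

**Corollary 1.** *Let $p_0$ be bounded away from zero and infinity, and let $H(n)\to\infty$. Then (2) holds for every Donsker class if and only if*
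$$H(n)=O(n)\qquad\text{and}\qquad\sum_{|k|>H(n)}|Fp_0(k)|^2=O(1/n).$$
*If, in addition, $p_0$ belongs to the $L^2$-Sobolev space of order $t\ge1/2$, this is the case whenever $cn^{1/(2t)}\le H(n)\le Cn$ for some $c,C>0$. If instead $p_0$ is piecewise $C^1$ with at least one jump, it is the case if and only if $H(n)\asymp n$.*

*Proof.* Here $p_0\in A_2$, $\mu(H)\asymp1/H$ and $\chi(H)^2\asymp\sum_{|k|>H}|Fp_0(k)|^2$. In the Sobolev case the last sum is $o(H^{-2t})$. If $p_0$ has jumps $d_j$ at the points $a_j$, then $2\pi ikFp_0(k)=\sum_jd_je_{-k}(a_j)+o(1)$. This sequence is bounded, and the average of its squared modulus over $H<k\le2H$ tends to $\sum_j d_j^2>0$. Hence $\chi(H)^2\asymp1/H$. □

Zeros of the density lower the threshold. If $p_0$ is proportional to $|\sin\pi x|^\alpha$ with $\alpha\ge0$, then Condition 1 says that $\alpha<1$ and $H(n)=O(n^{1/(1+\alpha)})$. For $p_0(x)=1-\cos2\pi x$ the estimator is unbiased, and yet every sequence $H(n)\to\infty$ fails on some Donsker class.

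For an individual Donsker class, Part 1 reduces (2), under Condition 1, to a bound on the bias. For example, let $p_0$ be bounded away from zero and infinity and of Sobolev order $t\ge0$, and take the rate-optimal choice $H(n)\asymp n^{1/(2t+1)}$. By (1) and the Cauchy–Schwarz inequality, (2) then holds for every Donsker class with $\sup_{f\in\mathcal F}\sum_{|k|>H}|Ff(k)|^2=O(1/H)$.

Sufficiency in Theorem 1 holds in a stronger form, which lets the truncation point depend on the data in an arbitrary way.

**Theorem 2.** *Suppose that Condition 1 holds, and let $K(n)\le H(n)$ be integers with $K(n)\to\infty$. Then, for every Donsker class $\mathcal F$,*
$$\mathbb E^*\max_{K(n)\le K\le H(n)}\|\nu_nS_K-\nu_n\|_{\mathcal F}\to0.\tag{3}$$
*If also $\chi(K(n))^2=O(1/n)$, then $\sqrt n\|\mathbb P_{n,\hat K_n}-\mathbb P_n\|_{\mathcal F}\to0$ in outer probability, for all random integers $\hat K_n\geq 0$ with $\Pr(K(n)\le\hat K_n\le H(n))\to1$.*

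### 3.2. Lebesgue Constants and Counterexamples

The following quantity plays the role of the Lebesgue constant:
$$\Lambda_n(H)=\sup\Big\{\mathbb E\|\nu_nS_H\|_{\mathcal G}:\ \mathcal G\subset\mathcal L^2(\mathbb P)\text{ countable},\ \sup_{m\ge1}\mathbb E\|\nu_m\|_{\mathcal G}\le1\Big\}.$$

**Theorem 3.** *Let $p_0\in A_2$. For all $n,H\in\mathbb N$, with constants depending only on $p_0$,*
$$\Lambda_n(H)\asymp1+\log_+\frac1{n\,\mu(H)}.$$

Above the order $n$, a single bounded class serves as a counterexample for all densities at once.

**Theorem 4.** *Suppose that $\limsup_nH(n)/n=\infty$. There is a countable, uniformly bounded, universal Donsker class $\mathcal F$ such that, for every density $p_0$, no deterministic centering makes $\sqrt n\,\mathbb P_{n,H(n)}$ stochastically bounded in $\ell^\infty(\mathcal F)$.*

The positive results do not extend to arbitrary orthogonal projections of rank $O(n)$. They can be destroyed by deleting frequencies.

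**Proposition 1.** *Let $\mathbb P=\lambda$. There are symmetric sets $\Gamma_n\subset\mathbb Z\cap[-n,n]$ increasing to $\mathbb Z$, and a uniformly bounded universal Donsker class $\mathcal F$, such that $\sup_{f\in\mathcal F}|\nu_n(\sum_{k\in\Gamma_n}Ff(k)e_k)|$ is not stochastically bounded.*

## 4. Proofs of the Upper Bounds

Let $\varepsilon_i$ be Rademacher variables and let $\xi_i$ have density $e^{-|x|}/2$ on $\mathbb R$, all independent of each other and of everything else. We use symmetrization, the contraction principle and Kahane's inequality as in [10]. For a countable class $\mathcal G\subset\mathcal L^2(\mathbb P)$, put
$$R_{\mathcal G}(m)=\mathbb E\Big\|\sum_{i=1}^m\varepsilon_if(X_i)\Big\|_{\mathcal G}.$$
This is nondecreasing in $m$. Given $a,b\ge0$, call $\mathcal G$ an *$(a,b)$-class* if $R_{\mathcal G}(m)\le a+b\sqrt m$ for all $m\ge1$. The main step of the paper is the following inequality.

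**Theorem 5.** *Let $p_0\in A_2$ and $n\mu(H)\ge\kappa>0$. Every $(a,b)$-class $\mathcal G$ satisfies*
$$\mathbb E\max_{0\le K\le H}\|\nu_nS_K\|_{\mathcal G}\le C\Big(b+\frac{a\log(e+n)}{\sqrt n}\Big),\tag{4}$$
*where $C$ depends only on $p_0$ and $\kappa$.*

### 4.1. Preliminary Results

We first state the known results that we need. Part 1 of the next proposition is due to Hunt, Muckenhoupt and Wheeden [8], following Helson and Szegő [7]. Part 2 is the reverse Hölder inequality; see Coifman and Fefferman [2].

**Proposition 2.** *Let $p_0$ be a density on $\mathbb T$.*

1. *The operator $\Pi_0$ is bounded on polynomials in the norm $\|\cdot\|_{2,\mathbb P}$ if and only if $p_0\in A_2$.*
2. *If $p_0\in A_2$, there are $\eta,C>0$ such that $\lambda(I)^{-1}\int_Ip_0^{-1-\eta}d\lambda\le C(\sigma(I)/\lambda(I))^{1+\eta}$ for all arcs $I$.*

The next result combines Talagrand's lower bound for exponential processes [16] with the generic chaining upper bound [17]. See also Corollary 2 in Latała and Tkocz [9].

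**Proposition 3.** *Let $T\subset\mathbb R^N$ be finite, with $0\in T$. Let $(Z_t)_{t\in T}$ be a real process such that $Z_0=0$ and*
$$\Pr\big(|Z_s-Z_t|>\sqrt u\,\|s-t\|_2+u\|s-t\|_\infty\big)\le e^{-u}\qquad(s,t\in T,\ u\ge1).$$
*Then $\mathbb E\max_T|Z_t|\le C\,\mathbb E\max_T|\sum_i\xi_it_i|$, where $C$ is an absolute constant.*

For the rest of Section 4 we assume $p_0\in A_2$. Constants $C$ may depend on $p_0$, and on $\kappa$ where it appears. By Proposition 2, the operators $S_K$ have norms bounded by some $B\in[1,\infty)$ on $L^2(\mathbb P)$. Since polynomials are dense, $S_Kf\to f$ uniformly on totally bounded subsets of $L^2(\mathbb P)$.

For arcs $I\subset J$, the inequality $\lambda(I)^2\le\mathbb P(I)\sigma(J)$ gives
$$\mathbb P(J)\le A\,\big(\lambda(J)/\lambda(I)\big)^2\,\mathbb P(I),\tag{5}$$
and the same holds with $\sigma$ in place of $\mathbb P$.

Given $L\in\mathbb N$, let $I_j=[j/L,(j+1)/L)$, with $j$ taken modulo $L$. Call a continuous function $\varphi$ an *$L$-kernel* if $|\varphi(x)|\le L(1+L|x|)^{-4}$. Below, $l$ ranges over the integers in $(-L/2,L/2]$. We have
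$$\mathbb P(I_{j\pm l})\le A(1+|l|)^2\,\mathbb P(I_j),\qquad|\varphi(x-y)|\le16L(1+|l|)^{-4}\quad(x\in I_j,\ y\in I_{j+l}),\tag{6}$$
and the first bound also holds for $\sigma$.

If $\rho$ is smooth and supported in $[-4,4]$, Poisson summation shows that $\sum_k\rho(k/L)e_k$ is a constant times an $L$-kernel. The constant depends only on the $C^4$-norm of $\rho$. Fix a smooth even real function $\psi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$, and set $V_H=\sum_k\psi(k/H)e_k$.

The first lemma gives weighted inequalities of Marcinkiewicz–Zygmund and Nikolskii type.

**Lemma 1.** *Let $L=6H$, and let $g$ be a polynomial of degree at most $2H$. Then*
$$\|g\|_\infty\le C\max_j|g(j/L)|,\qquad\|g\|_{2,\mathbb P}^2\le C\sum_j\mathbb P(I_j)|g(j/L)|^2,\tag{7}$$
$$\|g\|_\infty^2\le C\|g\|_{2,\mathbb P}^2/\mu(H).\tag{8}$$

*Proof.* The polynomial $y\mapsto V_{2H}(x-y)g(y)$ has degree less than $L$, so
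$$g(x)=\int V_{2H}(x-y)g(y)\,d\lambda(y)=L^{-1}\sum_jV_{2H}(x-j/L)\,g(j/L).$$
Let $x\in I_j$. By (6) and the Cauchy–Schwarz inequality,
$$|g(x)|^2\le C\sum_l(1+|l|)^{-4}|g((j+l)/L)|^2.$$
This gives the first bound in (7). Integrating and using (6) gives the second. The integral formula for $g(x)$ yields
$$|g(x)|^2\le\|g\|_{2,\mathbb P}^2\int V_{2H}(x-y)^2\,d\sigma(y)\le C\|g\|_{2,\mathbb P}^2L^2\sigma(I_j)\le C\|g\|_{2,\mathbb P}^2/\mathbb P(I_j).$$
Since $\mathbb P(I_j)\ge\mu(H)/(36A)$ by (5), we obtain (8). □

### 4.2. Exponential Inequalities

Say that a random seminorm $Z$ on the real polynomials has the *Bernstein property* if
$$\Pr\Big(Z(g)>C\big(\sqrt u\,\|g\|_{2,\mathbb P}+u\,n^{-1/2}\|g\|_\infty\big)\Big)\le e^{-u}\qquad(u\ge1)\tag{9}$$
for all $g$. The point of the next two lemmas is that the bound involves $\|g\|_\infty$, although $\|S_Kg\|_\infty$ may be much larger.

**Lemma 2.** *The seminorms $|\nu_n(S_Kg)|$ and $|\nu_n(e_h\Pi_0g)|$ have the Bernstein property, with $C$ independent of $n$, $K$ and $h$.*

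*Proof.* Let $\tilde g=-i(\Pi_0g+\Pi_1g-g)$ be the conjugate function. Let $c_q$ be the norm of $g\mapsto\tilde g$ on real polynomials in $L^q(\mathbb P)$. By Proposition 2, $c_2<\infty$. We use Cotlar's doubling argument [3], which is unaffected by the weight. Since $(g+i\tilde g)^2$ has no negative frequencies,
$$\tilde g^2=g^2-Fg(0)^2+2(g\tilde g)^{\sim}\le g^2+2|(g\tilde g)^{\sim}|.$$
Therefore
$$\|\tilde g\|_{2q,\mathbb P}^2\le\|g\|_{2q,\mathbb P}^2+2c_q\|g\|_{2q,\mathbb P}\|\tilde g\|_{2q,\mathbb P},$$
which implies $c_{2q}\le2c_q+1$. Hence $c_q\le Cq$ for $q=2,4,8,\dots$

Now $2\Pi_0g=g+i\tilde g+Fg(0)$ and $|Fg(0)|\le A^{1/2}\|g\|_{2,\mathbb P}$. Splitting into real and imaginary parts, we see that $\Pi_0$ has norm at most $Cq$ on complex polynomials in $L^q(\mathbb P)$, for these $q$. The same follows for all $\Pi_h$ and $S_K$. If $Ug$ denotes $S_Kg$ or $e_h\Pi_0g$, we obtain
$$\mathbb P|Ug|^q\le(Cq)^q\,\|g\|_\infty^{q-2}\,\|g\|_{2,\mathbb P}^2.$$
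Hölder's inequality between consecutive powers of two extends this to all $q\ge2$, with a larger $C$. As $q^q\le e^qq!$, the moment form of Bernstein's inequality ([19], Lemma 2.2.11) applies to the real and imaginary parts of $Ug$ and gives (9). □

**Lemma 3.** *If $n\mu(H)\ge\kappa$, then $\max_{0\le K\le H}|\nu_n(S_Kg)|$ has the Bernstein property, with $C$ independent of $n$ and $H$.*

*Proof.* Unmarked norms, inner products and adjoints refer to $L^2(\mathbb P)$. Assume $\|g\|=1$, and put $\mathcal S=\{S_Kg:0\le K\le H\}$.

**Step 1:** We show that $\mathcal S$ has polynomial covering numbers, by an argument from the theory of Schauder bases (cf. Gurarii and Gurarii [6]). Fix $0<\delta<1$. Let $K_0=0$, and let $K_i$ be the first $K\in(K_{i-1},H]$ with $\|S_Kg-S_{K_{i-1}}g\|>\delta$, as long as one exists. If the construction ends with $K_m$, the $m+1$ functions $S_{K_i}g$ form a $\delta$-net of $\mathcal S$.

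Put $Q_i=S_{K_i}-S_{K_{i-1}}$ and $y_i=Q_i^*Q_ig/\|Q_ig\|$. Then $\|y_i\|\le2B$ and $\langle g,y_i\rangle>\delta$. Moreover, $S_{K_j}^*y_i$ equals $y_i$ if $i\le j$, and $0$ otherwise. Let $x$ and $y$ be the sums of the $y_i$ over two adjacent blocks of indices, in this order. Then $x=S_{K_j}^*(x-y)$ for a suitable $j$, so $\|x\|\le B\|x-y\|$. The parallelogram law gives
$$\|x+y\|^2\le(2-B^{-2})\|x\|^2+2\|y\|^2\le(4-B^{-2})\max(\|x\|,\|y\|)^2.$$
By induction, whenever $2^k\le m$,
$$2^k\delta\le\|y_1+\dots+y_{2^k}\|\le2B(4-B^{-2})^{k/2}.$$
Thus $m\le2(2B/\delta)^r$, with $r$ depending only on $B$. In particular, for each $j\ge1$ there is a $2^{-j}$-net $\mathcal S_j\subset\mathcal S$ with at most $e^{Cj}$ elements.

**Step 2:** Let $\pi_jv$ be a point of $\mathcal S_j$ nearest to $v\in\mathcal S$. Given $u\ge1$, put $j_0=\lceil u\rceil$ and write
$$v=\pi_{j_0}v+\sum_{j>j_0}(\pi_jv-\pi_{j-1}v).$$
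The sum has finitely many nonzero terms. Apply Lemma 2 with a large multiple of $u$, and take a union bound over $\mathcal S_{j_0}$. Outside an event of probability $e^{-u}/2$,
$$\max_{v\in\mathcal S}|\nu_n(\pi_{j_0}v)|\le C(\sqrt u+un^{-1/2}\|g\|_\infty).$$
There are at most $e^{Cj}$ increments $\pi_jv-\pi_{j-1}v$. Each has norm at most $3\cdot2^{-j}$ and, by (8), supremum norm at most $C\sqrt n\,2^{-j}$. By the classical Bernstein inequality and a union bound, they all satisfy $|\nu_n(\pi_jv-\pi_{j-1}v)|\le Cj2^{-j}$, outside an event of probability $e^{-j}/2$. Summing over $j>j_0$ proves (9). □

### 4.3. Poissonization and Smoothing

Fix an $(a,b)$-class $\mathcal G$, and put $\beta(M)=a\log(e+M)+b\sqrt M$. Note that $\beta(sM)\le2\sqrt s\,\beta(M)$ for $s\ge1$. Adjoin a point $\partial$ to $\mathbb T$, and set $f(\partial)=0$ for all $f$. The next lemma combines Le Cam's Poissonization with the usual proof of multiplier inequalities; see Sections 2.9 and 3.5 in [19].

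**Lemma 4.** *Let $Y_1,\dots,Y_N$ be independent with values in $\mathbb T\cup\{\partial\}$. If $\sum_i\Pr(Y_i\in\cdot)\le M\,\mathbb P$ on $\mathbb T$, then $\mathbb E\|\sum_i\xi_if(Y_i)\|_{\mathcal G}\le C\beta(M)$.*

*Proof.* Take Poisson variables $N_i$ of mean one and copies $(\varepsilon_{ir},Y_{ir})$ of $(\varepsilon_i,Y_i)$, all independent. By Jensen's inequality,
$$(1-e^{-1})\,\mathbb E\Big\|\sum_i\varepsilon_if(Y_i)\Big\|_{\mathcal G}\le\mathbb E\Big\|\sum_i1_{\{N_i\ge1\}}\varepsilon_{i1}f(Y_{i1})\Big\|_{\mathcal G}\le\mathbb E\Big\|\sum_i\sum_{r\le N_i}\varepsilon_{ir}f(Y_{ir})\Big\|_{\mathcal G}.$$
The points of the last sum that lie in $\mathbb T$ form a Poisson process with intensity at most $M\mathbb P$. Add an independent Poisson process, with its own signs, to raise the intensity to $M\mathbb P$. This can only increase the expectation. If $N'$ is Poisson with mean $M$, the last expression is therefore at most
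$$\mathbb ER_{\mathcal G}(N')\le a\min(1,M)+b\sqrt M.$$
Now write $\xi_i=\operatorname{sgn}(\xi_i)\int_0^\infty1_{\{|\xi_i|>s\}}ds$. For fixed $s$, replace $Y_i$ by $\partial$ when $|\xi_i|\le s$, and apply the preceding bound with $Me^{-s}$ in place of $M$. Integration over $s$ completes the proof. □

**Lemma 5.** *Let $\varphi$ be an $L$-kernel. Let $Y_1,\dots,Y_N$ be independent, possibly deterministic, points of $\mathbb T$ such that $\sum_i\Pr(Y_i\in I_j)\le M\,\mathbb P(I_j)$ for all $j$. Then*
$$\mathbb E\Big\|\sum_i\xi_i\,(\varphi*f)(Y_i)\Big\|_{\mathcal G}\le C\beta(M).$$

*Proof.* We may assume that $\varphi$ is real. Define $w=L\,\mathbb P(I_j)/p_0$ on $I_j$. Let $E_0=\{w\le1\}$, and $E_k=\{2^{k-1}<w\le2^k\}$ for $k\ge1$. By Proposition 2, $L\int_{I_j}w^{1+\eta}d\lambda\le C$. Consequently
$$L\,\lambda(I_j\cap E_k)\le C2^{-k(1+\eta)},\qquad L\,d\lambda\le2^k\,d\mathbb P/\mathbb P(I_j)\ \text{ on }I_j\cap E_k.\tag{10}$$
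For $x\in I_j$ set
$$U_{kl}f(x)=\int_{I_{j+l}\cap E_k}\varphi(x-y)f(y)\,d\lambda(y),$$
so that $\varphi*f=\sum_{k,l}U_{kl}f$. By (6) and (10), the integral of $|\varphi(x-\cdot)|$ over $I_{j+l}\cap E_k$ is at most
$$\theta_{kl}:=C_0(1+|l|)^{-4}2^{-k(1+\eta)}$$
for a suitable constant $C_0$.

Fix $k$ and $l$, and construct independent pairs $(Y_i,Y_i')$ as follows. Given $Y_i=x\in I_j$, let $Y_i'$ have Lebesgue density $\theta_{kl}^{-1}|\varphi(x-\cdot)|$ on $I_{j+l}\cap E_k$, with its remaining mass at $\partial$. Then
$$U_{kl}f(Y_i)=\theta_{kl}\,\mathbb E[s_if(Y_i')\mid Y_i],$$
where $s_i\in\{-1,1\}$ is the sign of $\varphi(Y_i-Y_i')$, taken to be $1$ if $Y_i'=\partial$. By (6) and (10) again, on $\mathbb T$ we have
$$\sum_i\Pr(Y_i'\in\cdot)\le C2^{k(2+\eta)}\sum_j\frac{M\,\mathbb P(I_j)}{\mathbb P(I_{j+l})}\,\mathbb P(\cdot\cap I_{j+l})\le C2^{k(2+\eta)}(1+|l|)^2M\,\mathbb P.$$
Jensen's inequality, the symmetry of the $\xi_i$, and Lemma 4 now give
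$$\mathbb E\Big\|\sum_i\xi_iU_{kl}f(Y_i)\Big\|_{\mathcal G}\le\theta_{kl}\,\mathbb E\Big\|\sum_i\xi_if(Y_i')\Big\|_{\mathcal G}\le C(1+|l|)^{-3}2^{-k\eta/2}\beta(M).$$
Summing over $k$ and $l$ proves the lemma. □

### 4.4. Proofs of Theorems 5 and 2

**Lemma 6.** *Let $n\mu(H)\ge\kappa$, let $Z$ have the Bernstein property, and let $\mathcal G$ be an $(a,b)$-class. Then*
$$\mathbb E\sup_{f\in\mathcal G}Z(V_H*f)\le Cn^{-1/2}\beta(n),$$
*where $C$ also depends on the constant in (9).*

*Proof.* By monotone convergence we may take $\mathcal G$ finite, and we may assume $0\in\mathcal G$. Let $L=6H$. Let $y_1,\dots,y_N$ list the points $j/L$, each repeated $m_j=\lceil n\mathbb P(I_j)\rceil$ times. Since $n\mathbb P(I_j)\ge\kappa/(36A)$,
$$n\,\mathbb P(I_j)\le m_j\le Cn\,\mathbb P(I_j).\tag{11}$$
Define the linear map $t(f)=n^{-1/2}\big((V_H*f)(y_i)\big)_{i\le N}$. By (7) and the first inequality in (11),
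$$\|V_H*f\|_{2,\mathbb P}\le C\|t(f)\|_2,\qquad n^{-1/2}\|V_H*f\|_\infty\le C\|t(f)\|_\infty$$
for all $f\in\mathcal L^2(\mathbb P)$. In particular, $Z(V_H*f)$ depends on $f$ only through $t(f)$. Moreover,
$$|Z(V_H*f)-Z(V_H*f')|\le Z(V_H*(f-f')).$$
By (9), a constant multiple of this process satisfies the hypothesis of Proposition 3 on $T=t(\mathcal G)$. Hence
$$\mathbb E\sup_{f\in\mathcal G}Z(V_H*f)\le Cn^{-1/2}\,\mathbb E\Big\|\sum_i\xi_i(V_H*f)(y_i)\Big\|_{\mathcal G}.$$
By the second inequality in (11), Lemma 5 applies with $Y_i=y_i$ and $M=Cn$. □

*Proof of Theorem 5.* For $K\le H$ we have $S_Kf=S_K(V_H*f)$. Combine Lemmas 3 and 6. □

*Proof of Theorem 2.* All functionals involved vanish on constants, so we may assume $\mathbb Pf=0$ for $f\in\mathcal F$. Put $\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_{2,\mathbb P}<\delta\}$, and fix $\gamma>0$. By Corollary 2.3.12 in [19], $\mathcal F$ is totally bounded in $L^2(\mathbb P)$, and there are $\delta>0$ and $m_0$ such that
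$$\mathbb E^*\|\nu_m\|_{\mathcal F_\delta}\le\gamma\qquad(m\ge m_0).$$
Let $\mathcal G$ be a countable $L^2(\mathbb P)$-dense subset of $\mathcal F_\delta$. By symmetrization and the monotonicity of $R_{\mathcal G}$, it is a $(2\gamma\sqrt{m_0},2\gamma)$-class. Each $S_K$ is continuous from $L^2(\mathbb P)$ to $C(\mathbb T)$, so $\|\nu_nS_K\|_{\mathcal F_\delta}=\|\nu_nS_K\|_{\mathcal G}$. Theorem 5 therefore gives
$$\limsup_n\mathbb E\max_{K\le H(n)}\|\nu_nS_K\|_{\mathcal F_\delta}\le C\gamma.$$

Cover $\mathcal F$ by open $\delta$-balls with centers $f_1,\dots,f_r\in\mathcal F$. Choose real polynomials $g_i$ with $\|f_i-g_i\|_{2,\mathbb P}\le\gamma/r$. Then $\{f_i-g_i:i\le r\}$ is a $(0,\gamma)$-class, to which Theorem 5 also applies. If $n$ is large and $K\ge K(n)$, then $S_Kg_i=g_i$ for all $i$. For $f$ in the $i$-th ball we thus have
$$S_Kf-f=(S_K-\mathrm{Id})(f-f_i)+(S_K-\mathrm{Id})(f_i-g_i).$$
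The upper limit of the expression in (3) is therefore at most $C\gamma$. As $\gamma$ was arbitrary, (3) follows.

For $K\ge K(n)$ we have $S_Kf-f=(S_{K(n)}-\mathrm{Id})(f-S_Kf)$, and hence
$$\sqrt n\,|\mathbb P(S_Kf-f)|\le\sqrt n\,\chi(K(n))\,\|f-S_Kf\|_{2,\mathbb P}.$$
If $\chi(K(n))^2=O(1/n)$, this tends to zero uniformly in $f\in\mathcal F$ and $K\ge K(n)$, by total boundedness. The second claim follows from (1) and (3). □

### 4.5. The Upper Bound in Theorem 3

After centering, a class in the definition of $\Lambda_n(H)$ is a $(0,2)$-class $\mathcal G$. If $n\mu(H)\ge1$, Theorem 5 applies. Otherwise, let $L_0$ be the largest of $1,2,4,\dots$ with $n\mu(L_0)\ge1$, and let $L_1$ be the smallest with $L_1\ge H$. Then $L_0<H$. Since $\lfloor H/(2L_0)\rfloor\,\mu(H)\le\mu(2L_0)<1/n$, we have
$$L_1/L_0\le8/(n\mu(H)).\tag{12}$$

Put $\tau(x)=1_{\{x\ge0\}}(1-\psi(x))$ and $\rho(x)=\tau(x)-\tau(x/2)$. Both functions are smooth, and $\rho$ is supported in $[1,4]$. With $L$ running over powers of two,
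$$1_{\{x\ge0\}}=1_{\{x\ge0\}}\psi(x/L_0)+\sum_{L_0\le L<L_1}\rho(x/L)+\tau(x/L_1).$$
Apply this identity at $x=k+H$ and at $x=k-H-1$, and subtract. The left side becomes the multiplier of $S_H$. The two terms containing $\tau$ combine to $\rho_1(k/L_1)$, where $\rho_1$ is supported in $[0,4]$ and has $C^4$-norm bounded independently of $H$. Thus $S_Hf$ is a linear combination, with bounded coefficients, of:

- two terms of the form $e_h\Pi_0(V_{L_0}*(e_{-h}f))$;
- $2\log_2(L_1/L_0)+1$ terms of the form $e_h\cdot(\varphi*(e_{-h}f))$, where $\varphi$ is an $L$-kernel for some $L$.

By the contraction principle, the real and imaginary parts of the functions $e_{-h}f$, $f\in\mathcal G$, form $(0,2)$-classes. By Lemmas 2 and 6, each term of the first kind contributes at most $C$ to $\mathbb E\|\nu_nS_H\|_{\mathcal G}$. For a term of the second kind, symmetrize, remove the factors $e_h(X_i)$ by contraction, and replace $\varepsilon_i$ by $\xi_i$ using Jensen's inequality. Lemma 5, with $Y_i=X_i$ and $M=n$, bounds its contribution by $C$. The result follows from (12). □

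## 5. Proofs of the Lower Bounds

Let $\nu_n'$ be the empirical process of an independent copy $(X_i')$ of the sample. If $\sqrt n\,\mathbb P_{n,H(n)}$ is stochastically bounded in $\ell^\infty(\mathcal F)$ after some deterministic centering, then so is $(\nu_n-\nu_n')S_{H(n)}$. For the counterexamples it therefore suffices to show that the latter process is not.

### 5.1. Construction of the Classes

**Lemma 7.** *Let $\mathbb Q$ be a law on $\mathbb T$. Let $\mathcal G_k$, $k\ge1$, be countable $\mathbb Q$-Donsker classes such that $R_{\mathcal G_k}(m)\le C2^{-k}\sqrt m$ for all $k$ and $m$, when sampling from $\mathbb Q$. Then $\bigcup_k\mathcal G_k$ is $\mathbb Q$-Donsker.*

*Proof.* By symmetrization, the expected supremum of the empirical process over $\bigcup_{k>k_0}\mathcal G_k$ is at most $2C2^{-k_0}$, for every sample size. Use this tail as one cell in the finite partition criterion for asymptotic tightness ([19], Theorem 1.5.6), and partition each of the remaining classes using its Donsker property. □

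For an arc $J$ and $r\in\mathbb N$, let $\mathcal G(H,J,r)$ consist of the functions
$$y\mapsto\sum_{i=1}^r1_{J_i}(y)\sin(2\pi H(y-z_i)).$$
Here the $z_i$ are rational, and the $J_i$ are disjoint, possibly empty, subarcs of $J$ with rational endpoints.

Each such function equals $g_1\sin(2\pi H\cdot)+g_2\cos(2\pi H\cdot)$, where $g_1$ and $g_2$ are bounded by $1$ and have variation at most $2r$. By the entropy bound for monotone functions ([19], Theorem 2.7.5), the $L^2(\mathbb Q)$-entropy of the class at scale $\delta$ is at most $Cr/\delta$, for every law $\mathbb Q$. Hence the class is universally Donsker. Dudley's entropy bound, applied conditionally to the observations that fall in $J$, shows that under every $\mathbb Q$
$$R_{\mathcal G(H,J,r)}(m)\le C\sqrt{r\,m\,\mathbb Q(J)},\tag{13}$$
with an absolute constant $C$.

The next lemma is a random version of Fejér's classical construction of bounded functions with large partial sums.

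**Lemma 8.** *Let $0<\ell\le1/4$ and $s>0$. Suppose that, with probability at least $\alpha$, there is a set $\mathcal I\subset\{1,\dots,n\}$ with $s\le|\mathcal I|\le r$ such that:*

- *the $X_i$, $i\in\mathcal I$, are endpoints of disjoint subarcs of $J$ of length $\ell$, one arc for each $i$;*
- *$|X_i-X_i'|\ge2\ell$ for all $i\in\mathcal I$.*

*Then, for an absolute constant $c>0$,*
$$\Pr\Big(\|(\nu_n-\nu_n')S_H\|_{\mathcal G(H,J,r)}\ge\frac{s\,(\log(2H\ell)-4)}{16\sqrt n}\Big)\ge c\alpha.$$

*Proof.* We may assume $\log(2H\ell)>4$. Let $f_x(y)=1_{[x,x+\ell]}(y)\sin(2\pi H(y-x))$. We have $D_H(u)=\sin(2\pi Hu)\cot(\pi u)+\cos(2\pi Hu)$. Also $\int_0^\ell\sin(2\pi Hu)\cos(2\pi Hu)\,du\ge0$, and $\cot(\pi u)\ge1/(4u)$ on $(0,1/4]$. Therefore
$$S_Hf_x(x)\ge\frac14\int_0^\ell\frac{\sin^2(2\pi Hu)}u\,du\ge\frac18\sum_{1\le k\le2H\ell}\frac1k\ge\frac18\log(2H\ell).$$
If $|x-x'|\ge2\ell$, then $|S_Hf_x(x')|\le1/2$, because $|D_H(u)|\le1/(2|u|)$. The same bounds hold for the reflection of $f_x$ about $x$.

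The process $(\nu_n-\nu_n')S_H$ has the same law as
$$W(f)=n^{-1/2}\sum_{i=1}^n\varepsilon_i\big(S_Hf(X_i)-S_Hf(X_i')\big).$$
Condition on two samples for which $\mathcal I$ exists. For $i\in\mathcal I$, let $f_i$ be $f_{X_i}$ or its reflection, whichever is supported on the $i$-th arc. For every choice of signs, $\sum_{i\in\mathcal I}\varepsilon_if_i$ lies in the $L^1(\lambda)$-closure of $\mathcal G=\mathcal G(H,J,r)$. Since $W$ is continuous on $L^1(\lambda)$, and off-diagonal terms have mean zero,
$$\mathbb E_\varepsilon\|W\|_{\mathcal G}\ge\mathbb E_\varepsilon W\Big(\sum_{i\in\mathcal I}\varepsilon_if_i\Big)\ge\frac{s\,(\log(2H\ell)-4)}{8\sqrt n}.$$
By the inequalities of Kahane and Paley–Zygmund, $\|W\|_{\mathcal G}$ is at least half its conditional mean with conditional probability at least $c$. □

### 5.2. Proofs of Theorems 3 and 4

*The lower bound in Theorem 3.* Here constants may depend on $p_0$. Suppose first that $n\mu(H)<1$. Take an arc $I$ of length $1/H$ with $\mathbb P(I)=\mu(H)$, and an arc $J\supset I$ with $\mathbb P(J)=1/n$. By (5),
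$$(H\lambda(J))^2\ge1/(An\mu(H)).$$
By (13), $\mathcal G_{n,H}:=\sqrt n\,\mathcal G(H,J,1)$ is a $(0,C)$-class.

Put $\ell=\lambda(J)/8$. With probability at least $1-(1-\mu(2)/n)^n\ge1-e^{-\mu(2)}$, some $i\le n$ satisfies $X_i\in J$ and $|X_i-X_i'|\ge1/4\ge2\ell$. Lemma 8, with $s=r=1$, gives
$$\Pr\Big(\|(\nu_n-\nu_n')S_H\|_{\mathcal G_{n,H}}\ge\frac1{32}\log\frac1{n\mu(H)}-C\Big)\ge c.\tag{14}$$
Since $\sup_m\mathbb E\|\nu_m\|_{\mathcal G_{n,H}}\le C$, this proves the lower bound when $n\mu(H)$ is below a sufficiently small constant.

In the remaining range it suffices to show $\Lambda_n(H)\ge c$. Take the single function $f=\cos(2\pi\cdot)$, for which $S_Hf=f$. The variables $\nu_n(f)$ have a fixed variance in $(0,1]$ and bounded fourth moments, so $c\le\mathbb E|\nu_n(f)|\le1$ for all $n$. □

*Proof of Theorem 4.* Choose increasing $n_k\ge4$ with $\log(H(n_k)/n_k)\ge4^k$, and let
$$\mathcal F=\bigcup_k2^{-k}n_k^{-1/2}\,\mathcal G(H(n_k),\mathbb T,n_k).$$
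This class is countable and bounded by $1$. It is universally Donsker by (13) and Lemma 7.

Let $p_0$ be any density. Let $\mathcal I$ be the set of $i\le n$ such that $X_i$ is at distance more than $2/n$ from $X_i'$ and from all $X_j$ with $j\le n$, $j\ne i$. By Lebesgue's differentiation theorem and bounded convergence,
$$\mathbb E|\mathcal I|/n=\int\big(1-\mathbb P([x-2/n,x+2/n])\big)^n\,d\mathbb P(x)\longrightarrow\int e^{-4p_0}\,d\mathbb P=:3\alpha>0.$$
As $|\mathcal I|\le n$, it follows that $\Pr(|\mathcal I|\ge\alpha n)\ge\alpha$ for large $n$. Apply Lemma 8 with $n=r=n_k$, $\ell=1/n$ and $s=\alpha n$. For all large $k$,
$$\|(\nu_{n_k}-\nu_{n_k}')S_{H(n_k)}\|_{\mathcal F}\ge2^{-k}\alpha(4^k-4)/16$$
with probability at least $c\alpha$. The right side tends to infinity. □

### 5.3. Proof of Theorem 1

Sufficiency in both parts is Theorem 2 with $K(n)=H(n)$. Steps 1 and 2 below prove the last assertion of the theorem, and hence the necessity of Condition 1 in both parts.

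**Step 1:** Suppose that $p_0\notin A_2$. By Proposition 2 there are complex polynomials $g_k$ with $\|g_k\|_{2,\mathbb P}\le2^{-k}$ and $\|\Pi_0g_k\|_{2,\mathbb P}\ge k$. Once $H$ exceeds the degree of $g_k$,
$$S_H(e_{-H}g_k)=e_{-H}\Pi_0g_k.$$
For fixed $k$ these functions are bounded uniformly in $H$. Their $\mathbb P$-means tend to zero as $H\to\infty$, by the Riemann–Lebesgue lemma. So, for large $n$, either the real or the imaginary part $f$ of $e_{-H(n)}g_k$ satisfies $\operatorname{Var}(S_{H(n)}f(X_1))\ge k^2/4$. By the Berry–Esseen theorem we can choose increasing $n_k$, and corresponding parts $f_k$, such that
$$\Pr\big(|(\nu_{n_k}-\nu_{n_k}')(S_{H(n_k)}f_k)|\ge k/2\big)\ge1/4.$$
Since $\|f_k\|_{2,\mathbb P}\le2^{-k}$, the class $\{f_k:k\ge1\}$ is Donsker by Lemma 7. It is the required counterexample.

**Step 2:** Suppose that $p_0\in A_2$ but $\liminf_nn\mu(H(n))=0$. Choose increasing $n_k$ with $n_k\mu(H(n_k))\le\exp(-4^k)$. The class $\bigcup_k2^{-k}\mathcal G_{n_k,H(n_k)}$ is Donsker by Lemma 7, and it is a counterexample by (14).

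**Step 3:** Suppose that (2) holds for every Donsker class. By Steps 1 and 2, Condition 1 holds, so the convergence in Part 1 holds too. Apply both statements to a single function $f\in\mathcal L^2(\mathbb P)$. By (1), the sequence $\sqrt n\,\mathbb P(S_{H(n)}f-f)$ is bounded. The uniform boundedness principle gives $\sup_n\sqrt n\,\chi(H(n))<\infty$. □

### 5.4. Proof of Proposition 1

Let $r_1,r_2,\dots$ be the Rudin–Shapiro signs, which satisfy $\|\sum_{k=1}^nr_ke_k\|_\infty\le C\sqrt n$ for all $n$ (Rudin [15]). Let $\Gamma_n$ consist of those $k$ with $|k|\le n$ for which $|k|\le n^{1/4}$ or $r_{|k|}=1$. Put
$$h_j=2^{-j/2}\sum_{k=1}^{2^j}r_k\cos(2\pi k\cdot),\qquad\mathcal F=\big\{j^{-2/3}h_j(\cdot-x):j\ge1,\ x\in T_j\big\},$$
where $T_j=(6\cdot2^j)^{-1}\mathbb Z/\mathbb Z$.

The $h_j$ are uniformly bounded. Consider the empirical process over the functions with $j\ge j_0$, under any law and for any sample size. By Hoeffding's inequality, its supremum exceeds $\gamma$ with probability at most $\sum_{j\ge j_0}12\cdot2^j\exp(-c\gamma^2j^{4/3})$. As in Lemma 7, it follows that $\mathcal F$ is universally Donsker.

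Let $n=2^j$. The projection of $h_j$ onto the frequencies in $\Gamma_n$ is
$$h_j/2+(D_n-1)/(4\sqrt n)+v_j,$$
where $v_j$ has degree at most $n^{1/4}$ and coefficients bounded by $n^{-1/2}$. Thus $\mathbb E\sup_x|\nu_n(v_j(\cdot-x))|\to0$. The contribution of $h_j/2$ is stochastically bounded, since $\mathcal F$ is Donsker. The supremum in the proposition is therefore at least
$$\tfrac14\,j^{-2/3}\max_{x\in T_j}|p_{n,n}(x)-1|-O_{\mathbb P}(1).$$

Let $\Phi_n$ be the Fejér kernel of degree $n$. By (7),
$$C\max_{T_j}|p_{n,n}|\ge\|p_{n,n}\|_\infty\ge\|\Phi_n*p_{n,n}\|_\infty=\|\Phi_n*\mathbb P_n\|_\infty.$$
The kernel $\Phi_n$ is nonnegative, and is at least $cn$ on $\{|x|\le1/(2n)\}$. So the last norm is at least a constant times the largest number of observations in one of $n$ equal cells. By the classical occupancy estimate, this number is at least $c\log n/\log\log n$ with probability tending to one. Hence the supremum is at least of order $j^{1/3}/\log j$ in probability, which tends to infinity. □
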